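# A Classification of Instantaneous Circularity in Conditional Simple Temporal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional Simple Temporal Networks (CSTNs) model temporal plans whose constraints depend on observations made during execution. Cairo, Comin and Rizzi showed, by a network $\Gamma_\Box$ with three observations, that a reaction-time of zero ($0$-DC) lets simultaneous observations depend on each other in a circle. They introduced $\pi$-DC to exclude this. We ask which other kinds of circularity exist. We consider CSTNs with unlabelled time-points, and call a semantics *compositional* if its rules for deciding what to observe include all decision trees and can be used as subroutines of one another.

Firstly, we prove that the compositional semantics form a single strict chain $\pi_1$-DC, $\pi_2$-DC, …, running from weak consistency to $\pi$-DC, and that each rule generates its whole level. In particular, the rule of $\Gamma_\Box$ generates the rules of all $0$-dynamic strategies in which no observation time depends on its own outcome. Secondly, a rule of that level on $n$ letters takes $2^{\Theta(n)}$ copies of the rule of $\Gamma_\Box$ in the worst case. Finally, checking any fixed level strictly between the two ends of the chain is PSPACE-complete, even on a class of time-window networks for which both ends are in coNP.

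## 1. Introduction

A *Simple Temporal Network* asks for a schedule of finitely many time-points subject to bounds on their differences (Dechter et al., 1991). In a *Conditional Simple Temporal Network* (CSTN), some time-points reveal the values of propositional letters, and these values determine which constraints apply (Tsamardinos et al., 2003). The network is *weakly consistent* if a planner who knows all values in advance can satisfy it. It is *dynamically consistent* (DC) if this can be done using past observations only.

Comin and Rizzi (2015) defined $\varepsilon$-DC, in which the planner needs time $\varepsilon>0$ to react. Cairo, Comin and Rizzi (2016) examined the case $\varepsilon=0$. Their network $\Gamma_\Box$ is $0$-DC, yet none of its three observations can safely be made first. They therefore defined $\pi$-DC, which orders the observations made at the same instant.

This shows that something lies in the gap between $\pi$-DC and $0$-DC, but it does not describe the gap. Suppose a planner owned a device that carries out the circular step of $\Gamma_\Box$, and could attach arbitrary subroutines to it. *Which strategies could that planner execute, and are there other, inequivalent, kinds of circularity?*

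### 1.1 Contribution

We call a rule for deciding what to observe a *reaction*, and define how reactions are composed. Subroutines are allowed to share letters. For CSTNs with unlabelled time-points we prove the following.

1. The classes of reactions that contain the decision trees and are closed under composition form one chain $\mathcal Q_1\supsetneq\mathcal Q_2\supsetneq\dots\supsetneq\mathcal Q_\infty$. Any member of $\mathcal Q_k\setminus\mathcal Q_{k+1}$ generates $\mathcal Q_k$, and the reaction of $\Gamma_\Box$ generates $\mathcal Q_2$ (Theorem 1).
2. These classes give distinct consistency notions $\pi_k$-DC. The ends are weak consistency and $\pi$-DC. Level $2$ is $0$-DC with the added rule that no observation time depends on its own outcome (Theorem 2). Moreover, constraints on execution times that compare boundedly many scenarios cannot define $\pi$-dynamic strategies.
3. Building a member of $\mathcal Q_2$ on $n$ letters takes $2^{\Theta(n)}$ copies of the reaction of $\Gamma_\Box$ in the worst case. For a natural family of reactions, this number equals a monotone circuit size up to a factor of $4$. This gives explicit networks of size $N$ that need $2^{N^{\Omega(1)}}$ copies (Theorem 3, Corollary 2).
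4. For each fixed $k$ with $2\le k<\infty$, checking $\pi_k$-DC is PSPACE-complete. Hardness holds for the *window networks* of Definition 7, where weak consistency is in P and $\pi$-DC is in coNP (Theorem 4).

### 1.2 Motivations and Related Works

Hunsberger and Posenato (2018) found circular strategies in another semantics of instantaneous reaction, IR-DC. This recurrence motivates a study of circularity itself. Cairo and Rizzi (2016) proved that DC is PSPACE-complete. Our upper bound follows their plan of recursing on partial executions. The new difficulty is that one circular step can be an exponentially large object.

The closest mathematical work concerns degrees of parallelism in the language PCF. The pattern of $\Gamma_\Box$ is that of Berry's stable, non-sequential "Gustave" function (Berry, 1978). A family without a splitting letter, in our terms, is *linearly coherent* in the sense of Bucciarelli and Ehrhard (1991). Our level is one less than the *coefficient of coherence* of Pucella and Panangaden (2001), and Lemma 2 is the counterpart of their invariance result.

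The case $k=2$ of Theorem 1 parallels the known fact that the Berry–Plotkin function defines all stable first-order functions. General definability criteria are given by Bucciarelli and Malacaria (2002). In PCF, however, the coefficient of coherence does not determine the degree, and the degrees contain infinite antichains (Bucciarelli, 1997). Here the level determines everything. Our induction adapts the interpolation argument of Baker and Pixley (1975), and Theorem 3 adapts the idea of Karchmer and Wigderson (1990).

In the study of indefinite causal order, the pattern of $\Gamma_\Box$ is the *Lugano process* of Araújo and Feix (see Baumeler and Wolf, 2016). Example 2 is its $n$-party version, due to Araújo et al. (2017). Abbott et al. (2025) nest the process to separate query complexities. Members of $\mathcal Q_2$ are partitions into subcubes, and Filmus et al. (2023) construct infinitely many that are irreducible under refinement. This is compatible with Theorem 1, since our composition is more general than refinement.

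## 2. Background

We use CSTNs with labels on constraints only, as in Cairo et al. (2017).

**Definition 1 (CSTN).** A CSTN has a finite set $V$ of time-points, a set $P$ of letters, and a distinct *observation time-point* $O_p\in V$ for each $p\in P$. Its constraints have the form $(v-u\le w,\ \ell)$, where $w$ is an integer written in binary and $\ell$ is a conjunction of literals.

A *scenario* is an element of $\Sigma_P=\{0,1\}^P$. An *execution strategy* $\sigma$ gives a real time $[\sigma(s)]_v$ to each $v\in V$ in each scenario $s$. It is *viable* if each $\sigma(s)$ satisfies the constraints whose labels hold in $s$. The network is *weakly consistent* if it has a viable strategy.

We write $s\oplus p$ for $s$ with the value of $p$ flipped. For $X\subseteq\Sigma_P$, let $\Delta(X)$ be the set of letters taking both values on $X$. The next two definitions and the example are from Cairo, Comin and Rizzi (2016).

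**Definition 2 ($0$-DC).** A strategy is *$0$-dynamic* if, for all $s_1,s_2$ and $u$,
$$[\sigma(s_1)]_u\ \ge\ \min\Big(\{[\sigma(s_2)]_u\}\cup\{[\sigma(s_1)]_{O_p}: p\in\Delta(\{s_1,s_2\})\}\Big).\tag{$H_0$}$$

**Definition 3 ($\pi$-DC).** A strategy is *$\pi$-dynamic* if, in each scenario, the observations can be given positions $1,\dots,|P|$, compatible with their times, so that the following holds.

The *history* of an observation consists of the outcomes at earlier positions. The history of any other time-point $v$ consists of the outcomes observed no later than $v$. Whenever $s'$ agrees with the history of $v$ in $s$, the time of $v$ is the same in $s$ and $s'$, and so is its position if it has one.

A network is $0$-DC, or $\pi$-DC, if it has a viable strategy of the corresponding kind.

**Example 1.** The network $\Gamma_\Box$ has letters $a,b,c$. It requires $O_a$ at time $1$ if $b\wedge\neg c$, $O_b$ at time $1$ if $a\wedge c$, and $O_c$ at time $1$ if $\neg a\wedge\neg b$. In all other cases it requires them at time $0$. It is $0$-DC but not $\pi$-DC.

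## 3. DC with Circular Reactions

We first leave time aside and describe what is observed up to one instant. A *subcube* of $\Sigma_P$ is obtained by fixing some letters and leaving the others free. A letter *splits* a family of subcubes if it is fixed in all of them, and not always to the same value.

**Definition 4 (Reaction).** A *reaction* over a finite set $P$ is a map $R:\Sigma_P\to2^P$. The *record* $R[s]$ is the subcube of scenarios that agree with $s$ on $R(s)$. The reaction is *sequential* if some decision tree, possibly empty, queries exactly the letters of $R(s)$ on each input $s$.

For $k\in\{1,2,\dots,\infty\}$, let $\mathcal Q_k$ be the class of reactions for which every family of at least two and at most $k$ distinct records has a splitting letter. The *level* of $R$ is the largest $k$ with $R\in\mathcal Q_k$.

Thus $\mathcal Q_1$ contains all reactions. Also, $R\in\mathcal Q_2$ exactly when its records partition $\Sigma_P$, and we then call them *cells*. Every partition into subcubes arises in this way.

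**Lemma 1.**

(a) *$R$ agrees on $X\subseteq\Sigma_P$ with a sequential reaction if and only if every family of two or more distinct records of scenarios in $X$ has a splitting letter. In particular, $\mathcal Q_\infty$ is the class of sequential reactions.*

(b) *$R\in\mathcal Q_2$ if and only if $R(s\oplus p)=R(s)$ whenever $p\notin R(s)$.*

(c) *If $k\ge2$, $R\in\mathcal Q_k$, and the map $R$ depends on at most $k$ letters, then $R$ is sequential.*

*Proof.* (a) In a tree, scenarios with distinct records follow distinct paths, and the letter at the last node common to all these paths splits them. For the converse, use induction on the number of records. If there is one, query its fixed letters. Otherwise query a splitting letter and recurse on the two parts of $X$.

(b) If $p\notin R(s)$, then $R[s]$ and $R[s\oplus p]$ both contain $s\oplus p$. So they coincide when $R\in\mathcal Q_2$. Conversely, flipping one free letter at a time gives $R[s']=R[s]$ for all $s'\in R[s]$. Hence intersecting records coincide.

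(c) Let $E$ be the set of letters on which $R$ depends. Suppose some two or more distinct records have no splitting letter. Their sets of fixed letters are then not all equal. In the scenarios producing them, set all letters outside $E$ to $0$. This preserves those sets and creates no splitting letter.

Among the resulting records, take a minimal family $\mathcal F$ of at least two with no splitting letter. Then $|\mathcal F|>k\ge 2$. For each $C\in\mathcal F$, some letter $p_C\in E$ splits $\mathcal F\setminus\{C\}$. It must be free in $C$, and it is fixed in all other members. So the letters $p_C$ are distinct, which contradicts $|E|\le k$. ∎

**Example 2.** For $n\ge3$, take letters $p_1,\dots,p_n$, indexed modulo $n$. Let $\Box_n$ observe $p_i$ unless
$$\ell_i=p_{i+1}\wedge\bigwedge_{j\ne i,\,i+1}\neg p_j$$
holds. With $(p_1,p_2,p_3)=(\neg a,b,c)$, the reaction $\Box_3$ is what $\Gamma_\Box$ requires at time $0$.

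*The level of $\Box_n$ is $n-1$.* Indeed, its records are singletons and the one-dimensional subcubes $e_i$ defined by the $\ell_i$. The letter $p_{i+1}$ splits $e_i$ from $e_j$ for $j\ne i,i+1$, so the $e_i$ are pairwise disjoint. No letter is fixed in all $n$ of them.

Now take a family of at least two records that omits some $e_j$. If it consists of singletons, it is split. Otherwise it contains some $e_i$ but not $e_{i+1}$. Either $p_{i+1}$ splits it, or $e_i$ is its only non-singleton. In the latter case, any letter that splits $e_i$ from another member splits the family.

**Example 3.** Let $\mathrm{Self}$ observe $p$ if $p$ is true, and nothing otherwise. Let $\mathrm{Peek}$, over $\{p,q\}$, observe only $q$ if $p$ is true, and nothing otherwise. Both have level $1$, by Lemma 1(b).

### 3.1 The Closed Classes of Reactions

A reaction becomes a device when its letters, now called *ports*, are replaced by subroutines. Each subroutine makes observations and returns a bit. The device decides which subroutines are run.

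**Definition 5 (Composition).** A *test* over $P$ is a pair $(R,f)$, where $R$ is a reaction over $P$ and the bit $f(s)$ is a function of the record $R[s]$. Let $D$ be a reaction over a set $I$, and let $(R_i,f_i)_{i\in I}$ be tests over $P$. *Applying* $D$ to them gives the reaction
$$s\ \mapsto\bigcup_{i\in D(b(s))}R_i(s),\qquad\text{where } b(s)=(f_i(s))_{i\in I}.$$
A class of reactions is *closed* if it contains the sequential reactions, and contains this reaction whenever it contains $D$ and all the $R_i$. A reaction *generates* the smallest closed class containing it.

In a test, a set of letters stands for the constant reaction observing that set. Closed classes are closed under pointwise unions, since the reaction that runs all its ports is sequential.

**Theorem 1.** *The closed classes are exactly $\mathcal Q_1\supsetneq\mathcal Q_2\supsetneq\dots\supsetneq\mathcal Q_\infty$. Every reaction of level $k$ generates $\mathcal Q_k$. In particular, $\Box_3$ generates $\mathcal Q_2$.*

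The proof uses three lemmata.

**Lemma 2.** *Each $\mathcal Q_k$ is closed.*

*Proof.* It contains the sequential reactions by Lemma 1(a). Let $R$ result from applying $D$ to tests $(R_i,f_i)$, with $D$ and all $R_i$ in $\mathcal Q_k$. Let $X$ be a set of at most $k$ scenarios whose $R$-records have no splitting letter. We show that these records coincide.

Suppose port $i$ is run throughout $X$. Then $R_i(s)\subseteq R(s)$ on $X$, so no letter splits the $R_i$-records of $X$. These therefore coincide, and $f_i$ is constant on $X$.

It follows that no port splits the $D$-records of $b(X)$, so these coincide too. Thus the same ports are run throughout $X$, each with a single record. ∎

The next lemma is the key step. It combines $k+1$ partly correct reactions, using the circular device to avoid running the one that would go wrong.

**Lemma 3.** *Let $D$ have finite level $k\ge2$, and let $R\in\mathcal Q_2$. Let $X$ be the disjoint union of sets $X_0,\dots,X_k$, each a union of cells of $R$. Suppose that, for each $j$, the reaction $R_j$ agrees with $R$ on $X\setminus X_j$. Then one application of $D$, to tests on the $R_j$ and on the empty reaction, agrees with $R$ on $X$.*

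*Proof.* Choose $b_0,\dots,b_k$ whose $D$-records are distinct and have no splitting port. Attach tests as follows.

- If port $i$ lies in every $D(b_j)$, then all $b_j(i)$ are equal. Attach the test $(\emptyset,b_0(i))$.
- Otherwise choose $j(i)$ with $i\notin D(b_{j(i)})$, and attach $R_{j(i)}$. The test returns $b_j(i)$ if its record is a cell of $R$ contained in $X_j$. It returns $0$ if there is no such $j$.

Let $s\in X_j$ and $i\in D(b_j)$. If $i$ is of the second kind, then $j(i)\ne j$, so its test has record $R[s]$. Hence every port in $D(b_j)$ returns $b_j(i)$. Since $D\in\mathcal Q_2$, the ports run in $s$ are exactly those of $D(b_j)$.

Each of them observes either nothing or $R(s)$. At least one observes $R(s)$, because a port that splits $D[b_j]$ from another $D[b_{j'}]$ is of the second kind. ∎

**Lemma 4.** *A reaction $D$ of level $1$ generates all reactions.*

*Proof.* By Lemma 1(b), there are $b$ and $i\notin D(b)$ with $D(b\oplus i)\ne D(b)$. We first obtain $\mathrm{Peek}$.

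*Case $i\notin D(b\oplus i)$.* After exchanging $b$ and $b\oplus i$ if necessary, some port $j\neq i$ lies in $D(b\oplus i)\setminus D(b)$. Attach $(\{p\},\,b(i)\oplus s(p))$ to port $i$ and $(\{q\},b(j))$ to port $j$. Attach $(\emptyset,b(l))$ to every other port $l$. The result is $\mathrm{Peek}$.

*Case $i\in D(b\oplus i)$.* Attach the same test to $i$, and $(\emptyset,b(l))$ to every other port $l$. The result is $\mathrm{Self}$. Apply $\mathrm{Self}$ to $(\{p\},\neg s(p))$ and take the union with $\{q\}$. This gives a reaction $G$ that observes $\{q\}$ if $p$ is true and $\{p,q\}$ otherwise. Its record determines $s(p)$, so $(G,s(p))$ is a test. Applying $\mathrm{Self}$ to it gives $\mathrm{Peek}$.

Now let $R$ be any reaction over $P$, and fix $s_0\in\Sigma_P$. To port $p$ of $\mathrm{Peek}$ attach the test that observes $P$ and returns whether $s=s_0$. To port $q$ attach $(R(s_0),0)$. The result observes $R(s_0)$ in $s_0$ and nothing elsewhere. The union over all $s_0$ is $R$. ∎

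*Proof of Theorem 1.* Let $D$ have level $k$. By Lemma 2, it generates a subclass of $\mathcal Q_k$. Equality holds for $k=1$ by Lemma 4, and for $k=\infty$ by Lemma 1(a).

For the other $k$, let $R\in\mathcal Q_k$. We show by induction on $m$ that, on any union of $m$ cells, $R$ agrees with a reaction generated by $D$. For $m\le k$, use Lemma 1(a). For $m>k$, divide the cells into $k+1$ nonempty groups and use Lemma 3. Taking all cells gives $R$.

A closed class therefore equals $\mathcal Q_k$, where $k$ is the least level of its members. The classes are distinct by Examples 2 and 3. ∎

### 3.2 The Chain of Consistency Notions

To return to networks, identify each $O_p$ with $p$. Give every other time-point a *dummy* letter, whose value strategies ignore. A strategy $\sigma$ and a time $t$ then define a reaction over $V$:
$$R^\sigma_t(s)=\{v\in V:[\sigma(s)]_v\le t\}.$$

**Definition 6 ($\pi_k$-DC).** For a closed class $\mathcal C$, a strategy is *$\mathcal C$-dynamic* if $R^\sigma_t\in\mathcal C$ for all $t$. A network is *$\mathcal C$-DC* if it has such a viable strategy. We call these semantics *compositional*. For $\mathcal C=\mathcal Q_k$ we write *$\pi_k$-dynamic* and *$\pi_k$-DC*.

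By Theorem 1, there are no other compositional semantics. Without dummy letters, being $\pi_k$-dynamic reads as follows.

> $(\ast)$ For every $t$ and every set $X$ of at most $k$ scenarios, either the same time-points are executed by time $t$ throughout $X$, or some $p\in\Delta(X)$ is observed by time $t$ throughout $X$.

To see that $(\ast)$ is necessary, set the dummy letters to $0$. It is sufficient because distinct records with the same fixed letters are always split. Equivalently, for all such $X$, all $s_1,s_2\in X$ and all $u$,
$$[\sigma(s_1)]_u\ \ge\ \min\Big(\{[\sigma(s_2)]_u\}\cup\big\{\max_{s\in X}[\sigma(s)]_{O_p}:p\in\Delta(X)\big\}\Big).\tag{$H_X$}$$

The networks that separate the levels have the shape of $\Gamma_\Box$, with one reference point placed before all observations.

**Definition 7 (Window network).** A *window network* has time-points $Z$ and $O_p$ for $p\in P$, with $1\le O_p-Z\le2$. Its other constraints are *bans* $(O_p-Z\ge2,\ \ell)$ and *deadlines* $(O_p-Z\le1,\ \ell)$. A reaction $R$ *obeys* the network if $p\notin R(s)$ whenever a ban on $p$ applies in $s$, and $p\in R(s)$ whenever a deadline on $p$ does.

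**Lemma 5.** *A window network is $\pi_k$-DC if and only if some $R\in\mathcal Q_k$ obeys it.*

*Proof.* Given $R$, put $Z$ at $0$, the letters of $R(s)$ at $1$, and the others at $2$. This strategy is viable and satisfies $(\ast)$.

Conversely, given a viable $\pi_k$-dynamic strategy, let $R(s)$ be the set of letters observed one unit after $Z$. Then $R$ obeys the network, which settles $k=1$. For $k\ge2$, let $z$ be the least time of $Z$ over all scenarios. Nothing is ever observed by time $z$, so $(\ast)$ puts $Z$ at $z$ in every scenario. Now $(\ast)$ at time $z+1$ gives $R\in\mathcal Q_k$. ∎

**Theorem 2.**

(a) *$\pi_1$-DC is weak consistency.*

(b) *A strategy is $\pi_2$-dynamic if and only if it is $0$-dynamic and $[\sigma(s)]_{O_p}=[\sigma(s\oplus p)]_{O_p}$ for all $s$ and $p$.*

(c) *For $k\ge\max(2,|P|)$, a strategy is $\pi_k$-dynamic if and only if it is $\pi$-dynamic.*

(d) *All the following implications are strict:*
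$$\boxed{\ \pi\text{-DC}\Rightarrow\dots\Rightarrow\pi_4\text{-DC}\Rightarrow\pi_3\text{-DC}\Rightarrow\pi_2\text{-DC}\Rightarrow0\text{-DC}\Rightarrow\pi_1\text{-DC}\ }$$

*Proof.* (a) Every strategy is $\pi_1$-dynamic.

(b) Let $\sigma$ be $\pi_2$-dynamic. Then $(H_X)$ implies $(H_0)$. If $O_p$ had different times in $s$ and $s\oplus p$, then $(\ast)$ would fail for this pair at the earlier time.

Conversely, assume both conditions, and let $O_p$ be later than $t$ in $s$. Then it is later than $t$ in $s\oplus p$ as well. Applying $(H_0)$ in both directions gives $R^\sigma_t(s)=R^\sigma_t(s\oplus p)$, and Lemma 1(b) concludes.

(c) Let $\sigma$ be $\pi$-dynamic, and fix any $X$ and $t$. Let $j$ be maximal such that the first $j$ observations have the same letters, times and outcomes throughout $X$. If $j<|P|$, Definition 3 shows that observation $j+1$ has the same letter $p$ and time $\tau$ throughout $X$. By maximality, $p\in\Delta(X)$. So $(\ast)$ holds if $\tau\le t$.

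If $\tau>t$ or $j=|P|$, take a time-point executed by time $t$ in some $s\in X$. Its history lies among the first $j$ outcomes, so it has the same time throughout $X$. Again $(\ast)$ holds.

Conversely, let $\sigma$ be $\pi_k$-dynamic, and let $t_1<\dots<t_r$ be the times it uses. By Lemma 1(c), each $R^\sigma_{t_i}$ has a decision tree $T_i$, which we run with the dummy letters set to $0$. Order the observations made at time $t_i$ by their first appearance on the path of $T_i$.

Let $v$ be executed at $t_i$ in $s$, and let $s'$ agree with its history. Each $T_j$ with $j<i$ follows the same path on $s$ and $s'$. So does $T_i$, up to the first query of $v$ if $v$ is an observation, and to the end otherwise. Hence $v$ has the same time and position in both scenarios.

(d) The implications follow from (a)–(c). For $k\ge2$, ban each $p_i$ under the label $\ell_i$ of $\Box_{k+1}$, and give it a deadline under the negation of each literal of $\ell_i$. Only $\Box_{k+1}$ obeys this window network. By Lemma 5, it is $\pi_k$-DC but not $\pi_{k+1}$-DC.

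The window network obeyed only by $\mathrm{Self}$ is not $\pi_2$-DC, but the strategy built in Lemma 5 satisfies $(H_0)$. The one obeyed only by $\mathrm{Peek}$ is weakly consistent but not $0$-DC. Indeed, $(H_0)$ makes the time of $Z$ constant, and then fails for $u=O_q$ with $s_1(p)=1$ and $s_2=s_1\oplus p$. ∎

So $\Box_3$ generates the reactions of every $0$-dynamic strategy in which no observation time depends on its own outcome. On the other hand, $0$-DC itself is not compositional: it admits a reaction of level $1$, which generates all reactions.

The theorem also shows that no bounded variant of $(H_0)$ can replace the ordering of observations.

**Corollary 1.** *For $|P|\ge2$, the constraints $(H_X)$ with $|X|\le|P|$ define the $\pi$-dynamic strategies. For $|P|\ge3$, no conjunction of conditions on execution times, each involving fewer than $|P|$ scenarios, defines them, even on the time-points of a window network.*

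*Proof.* The first claim is Theorem 2(c). For the second, take the strategy built from $\Box_{|P|}$ in Lemma 5. It is not $\pi$-dynamic. By Lemma 1(a), it agrees on any $|P|-1$ scenarios with a $\pi$-dynamic strategy. ∎

### 3.3 Counting the Copies of $\Gamma_\Box$

A *program* for $R$ is a sequence of reactions ending in $R$. Each member is sequential, or is obtained by applying a sequential reaction or $\Box_3$ to tests on earlier members. Members may be reused freely. For $R\in\mathcal Q_2$, let $\mathrm{cost}(R)$ be the least number of applications of $\Box_3$ in a program for $R$.

We compare this cost with monotone circuit size. Let $\mathcal A$ and $\mathcal B$ be nonempty sets of binary codes, each set of one length. Suppose each $x\in\mathcal A$ names a set $a(x)\subseteq\{1,\dots,m\}$, each $y\in\mathcal B$ names such a set $b(y)$, and always $a(x)\cap b(y)\ne\emptyset$. Let $M$ be the least number of binary AND and OR gates in a circuit that accepts every $a(x)$ and rejects the complement of every $b(y)$.

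Define a reaction $S$ on three groups of letters $x$, $y$ and $z_1,\dots,z_m$.

- A scenario has *type A* if $x\in\mathcal A$ and $z_i=1$ for all $i\in a(x)$. Then $S$ observes the group $x$ and these $z_i$.
- It has *type B* if $y\in\mathcal B$ and $z_i=0$ for all $i\in b(y)$. Then $S$ observes the group $y$ and these $z_i$.
- In all other scenarios, $S$ observes everything.

Since $a(x)$ meets $b(y)$, no scenario has both types. The records are disjoint, so $S\in\mathcal Q_2$.

**Theorem 3.** $M/4\le\mathrm{cost}(S)\le M$.

*Proof.* *Upper bound.* Let $U_A$ be the following sequential reaction. It observes $x$ and, if $x\in\mathcal A$, the $z_i$ with $i\in a(x)$. It then observes everything unless the scenario has type A. It agrees with $S$ outside type B. Define $U_B$ symmetrically.

Fix a circuit with $M$ gates. For a gate or input $g$, let $A_g$ be the set of type A scenarios for which $g$ accepts $a(x)$. Let $B_g$ be the set of type B scenarios for which $g$ rejects the complement of $b(y)$. Let $N$ be the set of scenarios of neither type. We build a reaction $S_g$ that agrees with $S$ on $A_g\cup B_g\cup N$.

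For input $i$, query $z_i$, then run $U_A$ if it is true and $U_B$ otherwise. For $g=g'\vee g''$, use Lemma 3 with $D=\Box_3$ and
$$(X_0,X_1,X_2)=(B_g\cup N,\ A_g\setminus A_{g'},\ A_{g'}),\qquad(R_0,R_1,R_2)=(U_A,\ S_{g'},\ S_{g''}).$$
AND gates are symmetric. At the output we obtain $S$, at cost $M$.

*Lower bound.* Given a program, we build a circuit of three-input majority gates, without constants, with one input for each letter. To each member $R$ that is not identically empty we assign a wire that accepts the set $R(s)$ for every $s$.

A sequential member gets the input at the root of its tree. Otherwise, let $R$ result from applying $D$. Tests on identically empty members return constants. Fix and delete those ports, obtaining a reaction $D'$ on the remaining ones. By Lemma 1(b,c), either $D'$ is sequential or $D'=D=\Box_3$.

If $D'$ is sequential, the port at its root is always run. By monotonicity we can reuse the wire of that port's member. If $D'=\Box_3$, at least two of its three ports are always run, so we take the majority of their wires.

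This gives a circuit $w$ with at most $\mathrm{cost}(S)$ gates, such that
$$w(\mathbf 1,\mathbf 0,a(x))=1\quad\text{and}\quad w(\mathbf 0,\mathbf 1,b(y))=1$$
for all $x\in\mathcal A$ and $y\in\mathcal B$. Complementing all inputs of a majority circuit complements its output. Hence $w(\mathbf 1,\mathbf 0,\cdot)$ accepts each $a(x)$ and rejects the complement of each $b(y)$. Replace each majority gate by four AND and OR gates, and eliminate the constants. ∎

We use the following form of the bound of Alon and Boppana (1987), stated by Pudlák (1997). Let $\kappa=\lfloor\frac18(v/\log v)^{2/3}\rfloor$. A monotone circuit on $v$-vertex graphs that accepts all $\kappa$-cliques and rejects all complete $(\kappa-1)$-partite graphs has size $2^{\Omega((v/\log v)^{1/3})}$.

**Corollary 2.**

(a) *The largest cost of a member of $\mathcal Q_2$ on $n$ letters is $2^{\Theta(n)}$.*

(b) *There is an explicit family of $\pi_2$-DC networks, of size $N\to\infty$, in which every viable $\pi_2$-dynamic strategy makes its first observations by a reaction over $P$ of cost $2^{N^{\Omega(1)}}$.*

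*Proof.* (a) In the proof of Theorem 1, divide the at most $2^n$ cells into three nearly equal groups. The recursion has depth $O(n)$, so the cost is $2^{O(n)}$. Conversely, by counting, some monotone function $f$ of $\lfloor n/3\rfloor$ variables needs $2^{\Omega(n)}$ gates. Apply Theorem 3 to $\mathcal A=f^{-1}(1)$ and $\mathcal B=f^{-1}(0)$. Here $a(x)$ is the set of ones of $x$, and $b(y)$ is the set of zeros of $y$.

(b) Let $x$ encode a list of $\kappa$ distinct vertices and $y$ a colouring with $\kappa-1$ colours, both as incidence matrices. Let $a(x)$ be the pairs inside the list and $b(y)$ the monochromatic pairs. These sets always intersect, and $\mathrm{cost}(S)=2^{v^{\Omega(1)}}$ by Theorem 3. The condition $p\in S(s)$ has a formula $\varphi_p$ of size polynomial in $v$.

We can impose $U\le U'$ under a formula in negation normal form. Join $U$ to $U'$ by the corresponding series-parallel graph, whose inner vertices are new time-points. Give each arc $(Y,Y')$ the constraint $Y\le Y'$, labelled by its literal.

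Require $1\le O_p-Z\le2$, and add time-points $Z_3=Z+3$, $Z_4=Z+4$ and $O'_p=O_p+2$. Impose $O'_p\le Z_3$ under $\varphi_p$, and $Z_4\le O'_p$ under $\neg\varphi_p$. Every viable strategy observes exactly $S(s)$ one unit after $Z$, and nothing earlier.

One such strategy puts $Z$ at $0$. It puts an inner vertex at $4$ if the source $U$ is at $4$ and reaches it along arcs with true labels, and at $3$ otherwise. This satisfies $(\ast)$ for $k=2$, because $S\in\mathcal Q_2$ and every letter is observed by time $2$. ∎

### 3.4 The Complexity of Checking $\pi_k$-DC

**Theorem 4.** *For every fixed $k$ with $2\le k<\infty$, checking $\pi_k$-DC is PSPACE-complete, and it is PSPACE-hard already on window networks. On window networks, $\pi_1$-DC is in P and $\pi$-DC is in coNP.*

We first prove the two PSPACE bounds.

**Lemma 6.** *For fixed finite $k\ge2$, checking $\pi_k$-DC is in PSPACE.*

*Proof.* Let $W\ge1$ bound the absolute values of the weights. Applying one nondecreasing map to all times preserves $(\ast)$. Viability is preserved by rounding all times down, and by shortening to $W$ every longer gap between consecutive times used by the strategy. So it suffices to consider integer times in $[0,t_{\max}]$, where $t_{\max}=2^{|P|}|V|W$.

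A *state* $(t,\psi,h)$ consists of a time $t$, a schedule $\psi$ of some $U\subseteq V$ at times at most $t$, and outcomes $h$ for the observations in $U$. It is *winning* if some strategy on the scenarios extending $h$:

- is viable and satisfies $(\ast)$;
- extends $\psi$;
- puts $V\setminus U$ at integer times in $(t,t_{\max}]$.

We must decide whether $(-1,\emptyset,\emptyset)$ is winning. States with $U=V$ are checked directly.

Let $U\ne V$, and fix $t'\in(t,t_{\max}]$. Regard $V\setminus U$ as a set of letters, including dummy ones, and put $\Omega=\{0,1\}^{V\setminus U}$. A subcube $C\ne\Omega$ is *good* if executing its fixed letters at $t'$, with the outcomes it prescribes, gives a winning state with time $t'$.

*Claim 1. The state is winning if and only if, for some $t'$, some member of $\mathcal Q_k$ over $V\setminus U$ has only good cells.*

Given a winning strategy, let $t'$ be the first time it ever uses on $V\setminus U$. Its reaction at $t'$ lies in $\mathcal Q_k$ and is not identically empty, so no cell is $\Omega$. Restricting the strategy to a cell shows that the cell is good.

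Conversely, extend each scenario by zeros on the dummy letters, and follow a winning strategy of its cell. Before time $t'$, condition $(\ast)$ is trivial. If $X$ meets several cells, a non-dummy letter splits them and is observed at $t'$. Otherwise $(\ast)$ is inherited from the one cell that $X$ meets.

*Claim 2. A nonempty intersection of two good subcubes is good.*

Take the pointwise minimum of the two strategies on their common scenarios. Difference constraints are preserved by minima. The set executed by a given time is the union of the two old sets. If it varies over $X$, then so does one of the old sets, which supplies the letter required by $(\ast)$.

The reaction in Claim 1 may be too large to store, so we test for its existence indirectly. Define the *forced* subcubes by three rules.

1. Every singleton is forced.
2. If at most $k$ forced subcubes have no splitting letter, the smallest subcube containing them is forced.
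3. If $C$ is forced, so is the intersection of all good subcubes containing $C$. This intersection is $\Omega$ if there are none.

*Claim 3. Some member of $\mathcal Q_k$ has only good cells if and only if $\Omega$ is not forced.*

Given such a reaction, induction shows that every forced subcube lies in a cell. For rule 2, a letter splitting distinct cells would also split the subcubes inside them. For rule 3, the cell containing $C$ is good. So $\Omega$ is not forced.

Conversely, the maximal forced subcubes cover $\Omega$. By rule 2, any family of between two and $k$ of them has a splitting letter. They are therefore the cells of a member of $\mathcal Q_k$. By rule 3 and Claim 2, they are good.

A forced subcube other than a singleton follows, by rule 2 or 3, from forced subcubes of smaller dimension. So it can be recognized by exhaustive recursion of depth at most $|V|$. Each test of goodness calls the whole procedure on a state with a larger set $U$. The total recursion depth is $O(|V|^2)$, and each call stores polynomially many bits. ∎

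For hardness, the idea is that bans force cells to merge, and that a cascade of mergers can evaluate a quantified formula.

**Lemma 7.** *For fixed finite $k\ge2$, checking $\pi_k$-DC of window networks is PSPACE-hard.*

*Proof.* Let $\Phi=Q_1u_1\cdots Q_nu_n\,\varphi$, with $\varphi$ in disjunctive normal form. Deciding whether $\Phi$ is false is PSPACE-complete (Stockmeyer and Meyer, 1973). By duplicating terms, assume that every term mentions $u_n$.

*Letters.* Put $r=k+1$. *Stage* $i$, for $1\le i\le n$, consists of two blocks $E_i,F_i$ of $r$ letters each. There is also a block $T$ of $2r$ letters. A stage *codes* $\beta\in\{0,1\}$ if all its letters equal $\beta$. It is *idle* if $E_i=\mathbf 0$ and $F_i=\mathbf 1$.

A *node* $\nu$ of depth $i$ is an assignment to the first $i$ stages, and $K_\nu$ is its subcube. It is *live* if $i=0$ or its last stage codes a value. Among its $2^{2r}$ children, $\nu\beta$ is the one whose new stage codes $\beta$.

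A node of depth $n$ is *true* if, for some term of $\varphi$, the stages of its variables code the values that the term requires. A node $\nu$ of depth $i-1<n$ is true if it is live and at least one (for $Q_i=\exists$) or both (for $Q_i=\forall$) of $\nu0,\nu1$ are true. Other nodes are *false*. True nodes are live, and the root is true exactly when $\Phi$ is.

*Links and slabs.* If $Q_i=\exists$, let $J_{i,0}=J_{i,1}=E_i\cup F_i$. If $Q_i=\forall$, let $J_{i,0}=E_i$ and $J_{i,1}=F_i$.

Let $\nu$ be live of depth $i-1$. For each $q\in J_{i,\beta}$, there is a *link attached to $\nu\beta$*. It is the one-dimensional subcube of $K_\nu$ in which:

- $q$ is free, and the other letters of stage $i$ equal $\beta$;
- all later stages are idle;
- $T$ is the unit vector indexed by the place of $q$ in its stage.

One end of the link lies in $K_{\nu\beta}$, and the other in a child that is not live. For $Q_i=\forall$, the *slabs* $K^0_\nu$ and $K^1_\nu$ are the parts of $K_\nu$ where $F_i=\mathbf 0$ and where $E_i=\mathbf 1$, respectively. The slab $K^\beta_\nu$ contains the links attached to $\nu\beta$ and avoids those attached to the other child.

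*The network.* Ban all letters of $T$ on every true node of depth $n$; one label for each term describes these scenarios. On every link, ban its free letter. As liveness depends on one stage only, this takes at most two labels for each triple $(i,\beta,q)$. Finally, give one letter a deadline in the single scenario $s^*$ where all stages are idle and $T=\mathbf 0$. The construction takes polynomial time.

*If $\Phi$ is true, the network is not even $\pi_2$-DC.* Let $R\in\mathcal Q_2$ obey the bans. Then every link lies in a cell. We show, from the leaves upwards, that $K_\nu$ lies in a cell for every true $\nu$. At depth $n$ this follows from the bans on $T$.

Let $\nu$ be true of depth $i-1$, and let $\nu\beta$ be true. The cell containing $K_{\nu\beta}$ contains the links attached to it, so all letters of $J_{i,\beta}$ are free in that cell. For $Q_i=\exists$, the cell therefore contains $K_\nu$. For $Q_i=\forall$, each of the two slabs lies in a cell. The slabs intersect, so one cell contains both, and hence contains $K_\nu$.

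At the root we get $R\equiv\emptyset$, which misses the deadline. Lemma 5 concludes.

*If $\Phi$ is false, the network is $\pi_k$-DC.* We define a partition $\Pi_\nu$ of each $K_\nu$ into subcubes. For true $\nu$, it has one cell. For false $\nu$ of depth $n$, it consists of singletons. For any other false $\nu$, start from the union of the children's partitions. If $\nu$ is live, then do the following for each $\beta$:

- if $\nu\beta$ is true, merge the slab $K^\beta_\nu$ into one cell (the quantifier is then universal, and this happens for at most one $\beta$);
- if $\nu\beta$ is false, merge the two ends of each link attached to it.

None of these mergers touches a scenario whose next stage is idle, and an idle child is false. Induction therefore gives:

> (I) If $\nu$ is false, every scenario of $K_\nu$ with all later stages idle is a singleton of $\Pi_\nu$.

So the ends of the merged links were singletons. These links are disjoint from each other and from the merged slab, and $\Pi_\nu$ is well defined.

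Mergers only free more letters. By induction, $\Pi_\nu$ therefore obeys, within $K_\nu$, all bans on the letters not assigned by $\nu$. By (I), the root's partition also meets the deadline.

It remains to show that every family $\mathcal F$ of between two and $k$ cells of $\Pi_\nu$ has a splitting letter. This is clear at depth $n$. Let $\nu$ be false of depth $i-1$. Call the projection of a cell onto a stage its *pattern*. At stage $i$, a cell of $\Pi_\nu$ has a link pattern, the slab pattern, or a single point as its pattern. In the last case it is a cell of a child's partition.

*Case 1: all patterns of $\mathcal F$ at stage $i$ are points.* If they differ, a letter of that stage splits $\mathcal F$. Otherwise apply induction to the common child.

*Case 2: $\mathcal F$ contains the slab.* By symmetry, let it be $K^0_\nu$. If $\mathcal F$ also contains a link of $\nu$, that link is attached to $\nu1$. Since $r>k$, some letter of $F_i$ is free in no link of $\mathcal F$, and it splits $\mathcal F$. If there is no such link, then $F_i$ is fixed in all members and equals $\mathbf 0$ only in the slab. Again $\mathcal F$ is split.

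*Case 3: $\mathcal F$ contains a link $L$ attached to $\nu\beta$, but not the slab.* At least $2r-k$ letters of stage $i$ are fixed in all members. We may assume that none of them splits, so they all equal $\beta$. Then all links of $\nu$ in $\mathcal F$ are attached to $\nu\beta$. The other members belong to the partitions of false children, among which only $\nu\beta$ is live.

Suppose there is a first stage $j>i$ at which some member has a non-idle pattern. The pattern of $L$ there is idle. If all patterns at stage $j$ are points, that stage splits $\mathcal F$. This is always so for $j>i+1$, because idle nodes are not live.

Otherwise $j=i+1$, and the patterns that are not points come from links or the single slab created at $\nu\beta$. Take the slab if it is present, and one of these links if not. In one of the blocks $E_j,F_j$, all its letters, except possibly one free letter of a link, are fixed opposite to the idle pattern. Fewer than $r$ letters of that block are free in any member of $\mathcal F$. Any remaining letter of the block splits $\mathcal F$.

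Finally, suppose there is no such stage $j$. By (I), all members are links of $\nu$ or singletons, so $T$ is fixed in all of them. If no letter of $T$ splits, then $L$ is the only link. Any letter that splits $L$ from another member then splits $\mathcal F$.

Thus the root's partition is a member of $\mathcal Q_k$ that obeys the network, and Lemma 5 concludes. ∎

*Proof of Theorem 4.* Lemmata 6 and 7 give the first sentence. A window network is weakly consistent exactly when no ban and deadline on the same letter have jointly satisfiable labels. This is checked in polynomial time.

For $\pi$-DC, let $R^*$ repeatedly query the first unqueried letter whose ban labels are all inconsistent with the outcomes so far. It stops when there is none. This sequential reaction obeys all bans.

Take any decision tree obeying the bans. When it queries a letter, the earlier outcomes must exclude all bans on that letter. By induction along its path on $s$, it therefore queries only letters of $R^*(s)$. So, by Lemma 5 and Theorem 2(c), the network is $\pi$-DC exactly when $R^*$ meets all deadlines. A scenario in which it fails is checked in polynomial time. ∎

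## 4. Conclusion

For CSTNs with unlabelled time-points, the compositional semantics of instantaneous reaction are classified by one number: how many scenarios at a time must admit a causal explanation. The network $\Gamma_\Box$ is a universal example at the second level, although exponentially many copies of its reaction may be needed. A single reaction outside that level already generates clairvoyance. On window networks, each intermediate level is harder to check than either end of the chain, unless coNP equals PSPACE.

Our composition lets different tests observe the same letter. We leave open the classification when tests must use disjoint sets of letters, and the exact exponent in Corollary 2(a).
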